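# Random Partial Optimal Transport on the Circle: An Exact Solution for All Transported Masses

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial optimal transport matches only part of two samples, and its *profile*, the optimal cost at every cardinality, is inspected to decide how much mass the samples share. On the line and the circle this profile can now be computed in near-linear time. Interpreting it requires knowing what sampling noise alone produces, and exact answers were available only for perfect matchings. We solve the random problem on the circle for every cost $d^p$, $p\ge1$, all sample sizes $n,m$ and all cardinalities: one explicit generating function gives the law of each increment of the profile. For $p=2$ the problem is integrable. The solution is a ratio of Fredholm determinants with a Gamma-function kernel, it satisfies the sinh-Gordon equation, and near full mass it converges to a Painlevé III transcendent. At full mass we obtain finite sums for all $n\le m$, geometric counterparts of the Parisi and Coppersmith–Sorkin formulas. In particular, the optimal quadratic matching of two uniform $n$-samples on a circle of length one has mean cost exactly $n/(6(n+1))$.

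## 1 Introduction

Partial transport compares two measures while leaving some mass unmatched (Caffarelli & McCann, 2010). For two point clouds, let $C_k$ be the least cost of $k$ disjoint source–target pairs. Chapel & Tavenard (2025) compute the whole profile $k\mapsto C_k$ on the line in $O(N\log N)$ time for the distance cost, Angrick et al. (2026) treat higher powers, and Kolouri (2026) obtains $O(N\log N)$ on the circle.

The reason to compute every $C_k$ is to choose $k$ afterwards, at the point where further pairs become expensive. But the last pairs are expensive even when both samples come from the same distribution. A bend in the profile is evidence of contamination only in comparison with the profile of uncontaminated data. Kolouri (2026) sets the transported fraction by a rule and lists its inference among the limitations of that work.

The missing reference curve is also a basic object in random combinatorial optimization. When the $nm$ pair costs are independent standard exponentials,
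$$\mathbb E\,C_k=\sum_{i,j\ge0,\ i+j<k}\frac1{(n-i)(m-j)} .$$
This was conjectured by Parisi (1998) for $k=n=m$ and by Coppersmith & Sorkin (1999) in general, and proved by Linusson & Wästlund (2004) and Nair et al. (2005). Distances between random points are strongly dependent, and we know of no exact solution for all $(k,n,m)$ in any geometric model. This paper gives one.

**Contributions.** We compute the density of matched pairs between two Poisson processes at every price (Theorem 1), and with it the limiting profile for arbitrary sampling densities (Corollary 1). The same function determines the exact law of each increment $C_k-C_{k-1}$ on the finite circle (Theorem 2). For the quadratic cost it is given by explicit determinants that solve the sinh-Gordon equation (Theorem 3). Section 5 derives closed forms at full mass for $p=1,2$ and the Painlevé III behaviour near full mass.

## 2 Background

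### 2.1 Random partial transport on the circle

Fix $p\ge1$. Place $n$ sources and $m$ targets independently and uniformly on $\mathbb R/L\mathbb Z$, and put $N=n+m$. A pair at geodesic distance $d$ costs $d^p$. The increments $\Delta_k=C_k-C_{k-1}$ are nondecreasing (Ahuja et al., 1993). For $\lambda>0$ let $J_\lambda=\#\{k:\Delta_k<\lambda\}$, so that
$$\{\Delta_k<\lambda\}=\{J_\lambda\ge k\},\qquad C_k=\int_0^\infty (k-J_\lambda)_+\,d\lambda. \tag{1}$$
The *$\lambda$-problem* is to maximize $\sum(\lambda-d^p)$ over all matchings. Almost surely its solutions have $J_\lambda$ pairs. We call their unmatched atoms *holes*.

We also use Poisson sources and targets of intensities $a$ and $b$, and write
$$M(a,b;\lambda)=\lim_{L\to\infty}\mathbb E J_\lambda/L,\qquad q=a+b,\qquad w=ab,\qquad \gamma=|b-a|=\sqrt{q^2-4w}.$$
By symmetry we take $a\le b$.

### 2.2 Exact results for random matchings

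For independent costs, Wästlund (2026) goes beyond the mean to a recursion for the law of $C_k$. In one dimension, exact results concern $k=n=m$. On the unit interval, order statistics give the mean cost, which is $n/(3(n+1))$ for $p=2$ (Bobkov & Ledoux, 2019; Caracciolo et al., 2019). On the circle the large-$n$ limit is a functional of a Brownian bridge (Boniolo et al., 2014; Caracciolo & Sicuro, 2014), and Caracciolo et al. (2017) compute subleading corrections. For $n\ne m$ there are orders of magnitude (Akbarpour et al., 2022) and approximate or asymptotic estimates (Zhai et al., 2024; Zhai & Ouyang, 2026).

Our proofs use four earlier ideas.

- Cells between unmatched atoms, minimal chains and their marginals come from Chapel & Tavenard (2025) and Kolouri (2026).
- Splitting a line problem by the height of the cumulative imbalance goes back to Karp & Li (1975) for $p=1$; see also Aggarwal et al. (1995).
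- The merging recursion (10) is the renormalization equation of Fisher (1995) and Le Doussal et al. (1999). In spectral theory it is the continuous Schur algorithm (Denisov, 2006).
- Determinants of the form in Theorem 3, and their link to sinh-Gordon and Painlevé III, are due to McCoy et al. (1977) and Tracy & Widom (1996).

**Why partial is not balanced.** A perfect matching on the line is found by sorting, so its cost is a sum of explicit terms. A partial matching must also choose its holes, and each hole shifts the pairing of many other atoms. The optimum is then the ground state of a disordered system, and order statistics do not describe it.

## 3 Structure of the random profile

### 3.1 Levels and rising words: the Poisson density at every price

On the line, let $H(t)$ be the number of sources minus the number of targets to the left of $t$. An atom has *level* $\ell$ if $H$ steps between $\ell-1$ and $\ell$ there. Two consecutive atoms of the same level have opposite types and bound an *excursion* of $H$. The *marginal* $T$ of the excursion is the cost of matching its atoms in sorted order, minus the same cost without its two endpoints.

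For Poisson processes with $0<a\le b$, consider the excursion started by a source at the origin. Let $f$ be $\sqrt{a/b}$ times the density of its marginal. For $p=1$ the marginal is the length, a queueing busy period, and $f(t)=e^{-qt}I_1(2\sqrt w\,t)/t$. Formula (9) gives $f$ for every $p$.

For a word $(T_1,\dots,T_j)$ of positive numbers, put $S_0=0$ and $S_i=T_1-T_2+\dots\pm T_i$. Call the word *rising* if $j$ is odd and $0<S_i<S_j$ for $0<i<j$. Define
$$\psi(\lambda)=\sum_{j\text{ odd}}\int \mathbf 1\{\text{rising},\ S_j>\lambda\}\prod_{i=1}^j f(T_i)\,dT_i, \tag{2}$$
and let $\Theta(\lambda)$ be the same sum with $S_j\le\lambda$.

**Theorem 1** (Density of matched pairs; proved in Appendices C and D). *Let $p\ge1$. The limit $M$ exists, and for $0<a<b$,*
$$M(a,b;\lambda)=a-(b-a)\sinh^2\psi(\lambda). \tag{3}$$
*For $a=b$ it equals $a(1-e^{-2\Theta(\lambda)})$.*

The reason is that each level chooses its holes by its own matching problem on a path. Different levels are strongly dependent, but along one level the edge costs are independent, and that is enough for a mean.

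**Corollary 1** (Limiting profile; proved in Appendix D). *Draw sources and targets independently from probability densities $u_1,u_2$ on $\mathbb R/\mathbb Z$, and dilate by $L$. Let $L\to\infty$ with $n/L\to a$, $m/L\to b$ and $k/L\to\rho$. Put $\overline M(\lambda)=\int_0^1M(au_1(t),bu_2(t);\lambda)\,dt$. If $\rho<\int\min(au_1,bu_2)$, then in probability*
$$C_k/L\to\mathcal C(\rho):=\int_0^\infty(\rho-\overline M(\lambda))_+\,d\lambda .$$
*If $\rho>\int\min(au_1,bu_2)$, then $C_k/L\to\infty$ in probability.*

### 3.2 Stable cells: one function for all sample sizes

A limit as $L\to\infty$ usually loses the finite-size information. On the circle nothing is lost.

**Theorem 2** (Exact finite law; proved in Appendix E). *Let $p\ge1$ and $q,\lambda>0$. As a function of $w$ at fixed $q$, $M$ is a power series without constant term, convergent for $|w|<q^2/4$. As power series in $\xi,\eta,w$,*
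$$\sum_{n+m\ge1}\sum_{k}\frac{\xi^{n-k}\eta^{m-k}w^k}{n!\,m!}\int_0^\infty e^{-qL}L^{n+m-1}\,\mathbb P_{n,m,L}(J_\lambda=k)\,dL=-\log\Big(1-\frac{\xi+\eta+(1-\xi\eta/w)M}{q}\Big). \tag{4}$$

Extracting one coefficient and inverting one Laplace transform gives $\mathbb P_{n,m,L}(J_\lambda=k)$. By (1), this determines the law of every $\Delta_k$ and the mean of every $C_k$.

The proof cuts the circle at its holes. Optimality can be checked separately on each resulting cell, so the cells combine through a $2\times2$ transfer matrix. The fact that probabilities sum to one leaves a single unknown in that matrix, and this unknown is $M$.

## 4 The quadratic cost: explicit determinants, sinh-Gordon

For $p=2$ the series (2) can be summed. For $0<a<b$ define
$$\tau=\frac{b^2-a^2}{4}-\frac{ab}{2}\log\frac ba,\qquad g(\nu)=\frac{\sqrt{2\pi\nu}\,(\nu/e)^\nu}{\Gamma(\nu+1)},\qquad \varpi(x)=\frac1{2\pi}\,g\Big(\frac{w}{2x}\Big)e^{-\lambda x-\tau/x}.$$
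At fixed $w$ we have $\partial_q\tau=\gamma/2$, and $\tau>0$. Let $\mathcal K$ be the trace-class operator on $L^2(0,\infty)$ with kernel $\sqrt{\varpi(x)\varpi(y)}/(x+y)$.

**Theorem 3** (Integrability; proved in Appendix F). *For $p=2$ and $0<a<b$,*
$$\psi=\log\frac{\det(I+\mathcal K)}{\det(I-\mathcal K)}. \tag{5}$$
*At fixed $w$, this function of $(\lambda,\tau)$ solves the sinh-Gordon equation*
$$\partial_\lambda\partial_\tau\psi=\tfrac12\sinh2\psi. \tag{6}$$

Stirling's inequality gives $g<1$, so $\|\mathcal K\|\le1/2$ by Hilbert's inequality. The trace expansion of (5) therefore converges geometrically for all parameters.

## 5 Consequences

### 5.1 Full mass: formulas of Parisi type

Write $R_j=\binom{N}{n-j}\big/\binom Nn$ and $\beta_i=16^{-i}\binom{2i}{i}^2$.

**Theorem 4** (Mean cost at full mass; proved in Appendix G). *Let $L=1$ and $1\le n\le m$. For $p=2$,*
$$\mathbb E\,C_n=\frac1{6(N+1)}\Big(4\sum_{j=1}^n jR_j-\frac n{m+1}\Big), \tag{7}$$
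*which equals $\dfrac{n}{6(n+1)}$ when $m=n$. For $p=1$,*
$$\mathbb E\,C_n=\sum_{j=1}^n\Big(1-\big(2\lfloor j/2\rfloor+\tfrac12\big)\beta_{\lfloor j/2\rfloor}\Big)R_j. \tag{8}$$

Thus closing the interval into a circle halves the mean quadratic cost of a perfect matching, exactly and for every $n$.

### 5.2 Almost full mass: Painlevé III

Let $\Psi(t)$ be the right side of (5) with $\varpi(x)$ replaced by $\frac1{2\pi}e^{-t(x+1/x)/2}$. We use the following known facts (McCoy et al., 1977; Tracy & Widom, 1996, 1998):
$$\Psi''+\frac{\Psi'}t=\frac12\sinh2\Psi,\qquad \Psi(t)\sim\frac{K_0(t)}\pi\ \ (t\to\infty),\qquad e^{-\Psi(t)}\sim\frac{\Gamma(1/3)}{2\,\Gamma(2/3)}\,t^{1/3}\ \ (t\to0).$$
The differential equation is Painlevé III for $e^{-\Psi}$.

**Theorem 5** (Critical behaviour; proved in Appendix H). *Let $p=2$.*

*(a) If $a<b$, $a,b\to1$ and $\lambda(b-a)^3\to3t^2$ with $t>0$, then $(a-M)/(b-a)\to\sinh^2\Psi(t)$.*

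*(b) Take unit intensities on a circle of length $\Lambda\ell$, and let $X_{\Lambda,\ell}$ be $\Lambda^{-1/2}$ times the number of holes at price $\lambda\Lambda^{3/2}$. For $\alpha,\varepsilon>0$ and $t=(8\lambda/3)^{1/2}\varepsilon^{3/4}$,*
$$\lim_{\Lambda\to\infty}\int_0^\infty e^{-\varepsilon\ell}\,\mathbb E\big[1-e^{-\alpha X_{\Lambda,\ell}}\big]\frac{d\ell}\ell=\log\Big(1+\frac{2\alpha}{\sqrt\varepsilon}\cosh2\Psi(t)+\frac{\alpha^2}\varepsilon\Big).$$

*(c) For uniform samples with $a=b=1$,*
$$\mathcal C(\rho)\sim\frac32\Big(\frac{\Gamma(2/3)}{\Gamma(1/3)}\Big)^6\frac1{(1-\rho)^2}\qquad(\rho\uparrow1).$$

Part (b) describes the window in which about $\sqrt N$ atoms remain unmatched. Part (c) measures the bend that the profile has with no contamination at all; its constant is about $0.0250$.

## 6 Discussion

For a given sampling density, Corollary 1 supplies the curve against which an observed profile should be read, and shows that the scaled profile diverges beyond the overlap of the two densities. For uniform data, Theorem 2 gives the exact null distribution of any one increment.

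The results have three limits. They determine the law of each $\Delta_k$ but not the joint law, so they do not give the variance of $C_k$. For general $k<\min(n,m)$ the answer is a coefficient of (4), and we have no elementary sum like (7). Finally, the explicit determinant uses a shift identity special to $p=2$; for other exponents we have only the series (2).

## References

- A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets, B. Schieber. Efficient minimum cost matching and transportation using the quadrangle inequality. *J. Algorithms* 19, 1995.
- R. Ahuja, T. Magnanti, J. Orlin. *Network Flows*. Prentice Hall, 1993.
- M. Akbarpour, Y. Alimohammadi, S. Li, A. Saberi. The value of excess supply in spatial matching markets. *EC*, 2022.
- S. Angrick et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
- S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261, 2019.
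- E. Boniolo, S. Caracciolo, A. Sportiello. Correlation function for the Grid-Poisson Euclidean matching on a line and on a circle. *J. Stat. Mech.*, 2014.
- L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. Math.* 171, 2010.
- S. Caracciolo, M. D'Achille, G. Sicuro. Random Euclidean matching problems in one dimension. *Phys. Rev. E* 96, 2017.
- S. Caracciolo, A. Di Gioacchino, E. Malatesta, L. Molinari. Selberg integrals in 1D random Euclidean optimization problems. *J. Stat. Mech.*, 2019.
- S. Caracciolo, G. Sicuro. One-dimensional Euclidean matching problem: exact solutions, correlation functions, and universality. *Phys. Rev. E* 90, 2014.
- L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.
- D. Coppersmith, G. Sorkin. Constructive bounds and exact expectations for the random assignment problem. *Random Struct. Alg.* 15, 1999.
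- S. Denisov. Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. *Int. Math. Res. Surveys*, 2006.
- D. Fisher. Critical behavior of random transverse-field Ising spin chains. *Phys. Rev. B* 51, 1995.
- M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 1954.
- R. Karp, S.-Y. Li. Two special cases of the assignment problem. *Discrete Math.* 13, 1975.
- S. Kolouri. Partial optimal transport on the circle for all transported masses in $O(N\log N)$. arXiv preprint, August 2026.
- P. Le Doussal, C. Monthus, D. Fisher. Random walkers in one-dimensional random environments: exact renormalization group analysis. *Phys. Rev. E* 59, 1999.
- S. Linusson, J. Wästlund. A proof of Parisi's conjecture on the random assignment problem. *Probab. Theory Relat. Fields* 128, 2004.
- B. McCoy, C. Tracy, T. T. Wu. Painlevé functions of the third kind. *J. Math. Phys.* 18, 1977.
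- C. Nair, B. Prabhakar, M. Sharma. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Struct. Alg.* 27, 2005.
- G. Parisi. A conjecture on random bipartite matching. arXiv:cond-mat/9801176, 1998.
- C. Tracy, H. Widom. Fredholm determinants and the mKdV/sinh-Gordon hierarchies. *Comm. Math. Phys.* 179, 1996.
- C. Tracy, H. Widom. Asymptotics of a class of solutions to the cylindrical Toda equations. *Comm. Math. Phys.* 190, 1998.
- J. Wästlund. Moment generating functions in combinatorial optimization: bipartite matching. arXiv:2602.07563, 2026.
- E. Whittaker, G. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge, 1927.
- Y. Zhai, Y. Ouyang. Deterministic and random bipartite matching on general networks. arXiv:2609.10938, 2026.
- Y. Zhai, S. Shen, Y. Ouyang. Average distance of random bipartite matching in one-dimensional spaces and networks. arXiv preprint, 2024.

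## Appendix overview

Appendix A checks Theorem 4 by hand on a small case. Appendix B collects elementary facts about the $\lambda$-problem. Appendices C to H give the proofs, in the order of the main text.

## A A worked example

Take $n=m=2$ and $L=1$, so that $R_1=2/3$ and $R_2=1/6$. Theorem 4 predicts $1/9$ for $p=2$ and $\frac12\cdot\frac23+\frac38\cdot\frac16=\frac{19}{48}$ for $p=1$.

For $p=2$, lift the sources to $\mu\pm(\frac14+e)$, with $e$ uniform on $[-\frac14,\frac14]$. Relabelling them replaces $(\mu,e)$ by $(\mu+\frac12,-e)$. Describe the targets likewise by $(\mu',e')$. Then
$$C_2=2\min\{D^2+(e-e')^2,\ (\tfrac12-D)^2+(e+e')^2\},$$
with $D$ uniform on $[0,\frac12]$. Both entries have mean $1/8$, and their difference $D-\frac14-4ee'$ has mean absolute value $5/36$. Hence $\mathbb EC_2=\frac14-\frac5{36}=\frac19$.

For $p=1$, let $G_1,\dots,G_4$ be the gaps in cyclic order. With probability $1/3$ the types alternate, and the cost $\min(G_1+G_3,G_2+G_4)$ has mean $5/16$. Otherwise let $G_2,G_4$ be the gaps between opposite types. The cost $\min(G_2+G_4,\ G_1+G_3+2\min(G_2,G_4))$ has mean $7/16$. The total is $19/48$.

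## B Prices and elementary facts

**Prices.** Consider a finite bipartite graph with edge costs $c\ge0$. By linear programming duality, a matching solves the $\lambda$-problem if and only if there are *prices* $\pi\ge0$ on the vertices, zero at the holes, such that $\pi(x)+\pi(y)\ge\lambda-c(x,y)$ on all edges, with equality on matched edges. Such prices are at most $\lambda$.

**Uniqueness.** For fixed $\lambda$, almost surely all optimal matchings have the same holes. Indeed, suppose an atom is matched in only one of two matchings. Given the other atoms, the difference of their values has a continuous law. Uniqueness also holds on a path whose edge costs have a joint density.

**Deleting an atom changes $J_\lambda$ by at most one.** Take the symmetric difference of the optima before and after deletion. A component avoiding the deleted atom can be switched in either optimum, so by uniqueness it is a cycle. The remaining component, if any, is one alternating path.

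**Pairs are short and do not cross holes.** An optimal pair has length at most $\lambda^{1/p}$. Its shortest arc contains no hole, since that hole could replace the endpoint of the same type at a lower cost.

## C Decomposition into levels

Consider distinct atoms $x_1<\dots<x_n$ and $y_1<\dots<y_m$ on the line. The *level path* $P_\ell$ has the atoms of level $\ell$ as vertices. Consecutive vertices are joined by an edge whose cost is the marginal $T$ of the excursion between them.

**Lemma 1.** *Fix an optimal matching for the $\lambda$-problem on the line. Its holes of level $\ell$ are the holes of an optimal matching for the $\lambda$-problem on $P_\ell$.*

*Proof.* Put $c(z)=|z|^p$ and $c'(0)=0$. No pair crosses a hole, and by convexity we may assume that atoms between holes are matched in sorted order. Let $\theta(t)$ be the number of source holes minus target holes to the left of $t$. Then $\theta=H$ on both sides of every hole and near $\pm\infty$. Between holes, $x_i$ is matched to $y_{i-\theta}$.

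*The matching on $P_\ell$.* The condition $H\ge\ell$ switches exactly at the atoms of level $\ell$. The condition $\theta\ge\ell$ switches exactly at the holes of level $\ell$. Select the edges on which exactly one of the two conditions holds. They form a matching of $P_\ell$ with the required holes.

*A potential.* Take prices $\pi$ for the line problem. Set $V(y)=\lambda-\pi(y)$ at targets and $V=0$ elsewhere on $\mathbb R$, and let
$$v(t)=\max_{y\in\mathbb R}\,\big(V(y)-c(y-t)\big).$$
This function is locally Lipschitz with values in $[0,\lambda]$. It equals $0$ at source holes and $\lambda$ at target holes. The set $\Gamma$ of pairs $(t,y)$ attaining the maximum contains every matched pair, and contains $(z,z)$ for every hole $z$.

Let $t$ be a point of differentiability of $v$ that is not an atom. Then $v'(t)=c'(y^*-t)$ whenever $(t,y^*)\in\Gamma$. We claim that $v'(t)\ge c'(y-t)$ if $(x,y)\in\Gamma$ and $x<t$. This is clear if $y^*\ge y$. Otherwise convexity gives
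$$c(y^*-x)+c(y-t)\le c(y-x)+c(y^*-t),$$
which forces $(t,y)\in\Gamma$ and proves the claim. Symmetrically, $v'(t)\le c'(y-t)$ if $x>t$.

Let $i=i(t)$ count the sources to the left of $t$, and write $\theta=\theta(t)$. If $x_i$ is matched and no hole separates it from $t$, then $(x_i,y_{i-\theta})\in\Gamma$. Otherwise every $y_j$ with $j\le i-\theta$ lies at or before the last hole $z<t$, and $(z,z)\in\Gamma$. With the mirror argument on the right, we get
$$v'(t)\ge c'(y_j-t)\ \text{ for }j\le i-\theta,\qquad v'(t)\le c'(y_j-t)\ \text{ for }j>i-\theta.$$

*Optimality.* Take $j=i(t)-\ell+1$. Over an edge of $P_\ell$, the integral of $c'(y_{i(t)-\ell+1}-t)$ telescopes. It equals $T$ if the left endpoint is a source and $-T$ if it is a target. Hence the slack $T-v(y)+v(x)$ of an edge with source $x$ and target $y$ is nonpositive on selected edges and nonnegative on the others.

Give each source of $P_\ell$ the value $v(x)$ and each target the value $\lambda-v(y)$. These values are nonnegative and vanish at the holes. For any matching of $P_\ell$, the gain $\sum(\lambda-T)$ is the total value of its vertices minus the total slack of its edges. The selected matching maximizes the first and minimizes the second. ∎

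## D The Poisson density

Assume $0<a<b$ until further notice.

### D.1 The law of a level path

Consider an excursion with $j$ pairs that starts at a source $x_1$. Use the coordinates $z_{2i-1}=y_i-x_i$ and $z_{2i}=y_i-x_{i+1}$, which have Jacobian one. They range over positive sequences $z_1>z_2<z_3>\dots<z_{2j-1}$. The length of the excursion is $\sum(-1)^{i-1}z_i$, and its marginal is $\sum(-1)^{i-1}z_i^p$. Its probability density is $a^{j-1}b^je^{-q\cdot\text{length}}$. Therefore the marginal has a density, and
$$\hat f(s):=\int e^{-sT}f(T)\,dT=\sum_{j\ge1}w^{j-1/2}\int\exp\Big(-\sum_{i=1}^{2j-1}(-1)^{i-1}(qz_i+sz_i^p)\Big)dz. \tag{9}$$
An excursion starting at a source thus has marginal density $\sqrt{b/a}\,f$. Exchanging the types shows that one starting at a target has the defective density $\sqrt{a/b}\,f$, of mass $a/b$.

Run the processes on $[0,\infty)$. For $\ell\le0$ the path $P_\ell$ starts and ends with a target. By the strong Markov property, it has $2j$ edges with costs $T_1,\dots,T_{2j}$ with density $(1-a/b)\prod f(T_i)$, for $j\ge0$.

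### D.2 Blocks

Weight each word by $\prod f(T_i)\,dT_i$. The total weight is finite because $\int f<1$. The *height* of a rising word is $S_j$. Its *depth* is the largest drop $\max_{i\le i'}(S_i-S_{i'})$, which is smaller than its height. Let $\kappa$ be the density of the heights, so that $\psi(\lambda)=\int_\lambda^\infty\kappa$. A *$\lambda$-block* is a rising word with depth $<\lambda<$ height.

Up to ties, a path has exactly its two ends as holes if and only if its word is a $\lambda$-block. Indeed, the matching must consist of the even edges, and there are four kinds of alternating paths that might improve it.

- The whole path gains $\lambda-S_j$.
- One starting at the left end gains $-S_i$, with $i$ even.
- One ending at the right end gains $S_i-S_j$, with $i$ odd.
- An interior one gains $S_i-S_{i'}-\lambda$, with $i$ odd and $i'>i$ even.

All these gains are negative exactly for a $\lambda$-block.

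For $\operatorname{Re}s\ge0$, let $\Phi(s,\lambda)$ be the integral of $e^{-s(\text{height}-\lambda)}$ over $\lambda$-blocks.

**Lemma 2.** *$\Phi$ is locally absolutely continuous in $\lambda$, and*
$$\partial_\lambda\Phi=s\Phi-\kappa(\lambda)(1-\Phi^2),\qquad\Phi(s,0)=\hat f(s). \tag{10}$$

*Proof.* Cut a rising word with more than one letter at the two ends of its largest drop, of size $\mu$. Maximality of the drop shows that the pieces are a $\mu$-block, a rising word of height $\mu$, and a $\mu$-block. Conversely, any three such pieces concatenate to a rising word whose largest drop is the middle piece. If the outer heights are $h_1,h_2$, the new height is $h_1-\mu+h_2$.

Up to ties, the $\lambda$-blocks are the rising words of depth below $\lambda$, minus those of height below $\lambda$. Hence
$$e^{-s\lambda}\Phi(s,\lambda)=\hat f(s)+\int_0^\lambda e^{-s\mu}\Phi(s,\mu)^2\kappa(\mu)\,d\mu-\int_0^\lambda e^{-s\mu}\kappa(\mu)\,d\mu.\qquad∎$$

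### D.3 Proof of Theorem 1

For $\ell\le0$ the path $P_\ell$ has an odd number of holes. Prices vanish at holes, so they can be restricted to the pieces between holes and glued back. A path with $2i+1$ holes therefore consists of $2i$ arbitrary $\lambda$-blocks and two end pieces, whose constraints do not depend on $i$.

Its probability is thus proportional to $\Phi(0,\lambda)^{2i}$. In particular $\Phi(0,\lambda)<1$. Since $\Phi(0,\infty)=0$, equation (10) gives $\Phi(0,\lambda)=\tanh\psi(\lambda)$. The mean number of holes in $P_\ell$ is then
$$\frac{1+\tanh^2\psi}{1-\tanh^2\psi}=\cosh2\psi,$$
while its mean number of vertices is $q/\gamma$.

By Lemma 1, the value of $J_\lambda$ on the segment $[0,L]$ is the sum of its values on the level paths truncated at $L$. Compare the atoms in $[0,L]$ with the atoms of level in $(-\gamma L,0]$. Both sets have mean size $qL+O(1)$. Since $H(t)/t\to-\gamma$, their intersection has size $qL+o(L)$ almost surely. By Fatou's lemma their symmetric difference has mean size $o(L)$. The deletion bound, applied to each path, now gives
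$$\frac{\mathbb EJ_\lambda}L\to\frac{q-\gamma\cosh2\psi}2=a-\gamma\sinh^2\psi .$$
After deleting the atoms within $\lambda^{1/p}$ of the origin of the circle, the circle and segment problems coincide. This proves (3).

Put $\psi_0=\psi(0)=\operatorname{artanh}\sqrt{a/b}$. Since $\psi=\psi_0-\Theta$, formula (3) reads
$$M=a-(\sqrt a\cosh\Theta-\sqrt b\sinh\Theta)^2 .$$
By the deletion bound, $\mathbb EJ_\lambda/L$ is $1$-Lipschitz in each intensity. So the limit exists for all $a,b\ge0$ and is Lipschitz too. Let $q\downarrow2\sqrt w$ at fixed $w$. By monotone convergence $\Theta$ tends to its value at $a=b$. That value is finite, because every letter is at most $\lambda$ and $\int_0^\lambda f<1$. This gives the case $a=b$. ∎

### D.4 Proof of Corollary 1

Given $\varepsilon>0$, couple the samples with Poisson processes whose intensities are step functions within $\varepsilon$ of $au_1,bu_2$ in $L^1$. This changes $O(\varepsilon L)+o(L)$ atoms on average. Deleting the atoms near the jumps splits the problem into homogeneous segments. The deletion bound and Theorem 1 give $\mathbb EJ_\lambda/L\to\overline M(\lambda)$. The Efron–Stein inequality gives $\operatorname{Var}J_\lambda=O(L)$.

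Moreover $M(a,b;\infty)=\min(a,b)$, by (3) and the Lipschitz bound. If $\rho<\overline M(\infty)$, then with probability tending to one the integrand in (1) vanishes beyond a fixed $\lambda$, and bounded convergence applies. If $\rho>\overline M(\infty)$, the integrand divided by $L$ stays above a fixed positive constant on any bounded range of $\lambda$. ∎

## E Stable cells and the finite circle

A *cell* is a configuration on a segment with atoms at both ends. It is *stable* if its own $\lambda$-problem on the line has an optimal matching whose holes are exactly the two ends.

**Lemma 3.** *A nonempty set of atoms on the circle is the set of holes of an optimal matching if and only if every arc between consecutive members, once unwrapped, is a stable cell. For a single hole the arc is the whole circle, with the hole at both ends.*

*Proof.* In an optimal matching no pair crosses a hole, so each pair lies in one cell and has the same length there. The prices certify each cell, because unwrapping does not decrease distances.

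Conversely, glue the matchings and prices of the cells, and lift them periodically to $\mathbb R$. We show $\pi(x)+\pi(y)\ge\lambda-|x-y|^p$ by induction on the number of holes strictly between a source $x$ and a target $y$. If there are none, both lie in one cell. If $z$ is such a hole, say a target, then
$$\pi(x)+\pi(y)\ge\pi(x)+\pi(z)\ge\lambda-|x-z|^p\ge\lambda-|x-y|^p.$$
A source hole is symmetric. So the prices are feasible on the circle, and they are tight on matched pairs. ∎

**Proof of Theorem 2.** Call the left side of (4) $\mathcal G$, and let $Z(w)$ be its part with no holes. Weight a cell with $k$ interior pairs by $w^ke^{-q\cdot\text{length}}$ times Lebesgue measure on its gaps. Let $A$ be the total weight of stable cells from a source to a source, and $B$ that from a source to a target. Exchanging the types preserves both.

Take the measure $L^{N-1}dL/(n!\,m!)$ times the law of the configuration, and sum over the $N$ choices of a root atom. The result is Lebesgue measure on the $N$ gaps, summed over the $\binom Nn$ type sequences. Rooting at a hole counts a configuration with $j$ holes $j$ times. By Lemma 3,
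$$\mathcal G-Z=\sum_{j\ge1}\frac1j\operatorname{tr}\begin{pmatrix}\xi A&\xi B\\ \eta B&\eta A\end{pmatrix}^j=-\log\big(1-(\xi+\eta)A+\xi\eta(A^2-B^2)\big).$$

At $w=\xi\eta$ the probabilities in $\mathcal G$ sum to one, so $\mathcal G=-\log(1-(\xi+\eta)/q)$. Since $\xi+\eta$ and $\xi\eta$ are algebraically independent, comparison gives
$$qA=e^Z,\qquad 1+w(A^2-B^2)=e^Z .$$
Substituting back yields (4) with $\widetilde M=q(1-e^{-Z})$ in place of $M$.

The coefficient of $w^k$ in $Z$ lies between $0$ and $\binom{2k}k/(2kq^{2k})$. Hence $\widetilde M(w,q)$ converges and is continuous for $|w|<q^2/4$. Apply $w\partial_w$ to the identity just proved, and set $(\xi,\eta,w,q)=(a,b,ab,a+b+\varepsilon)$. For Poisson samples on the circle this gives
$$\int_0^\infty e^{-\varepsilon L}\,\frac{\mathbb EJ_\lambda}L\,dL=\frac{\widetilde M(ab,a+b+\varepsilon)}\varepsilon .$$
For $a<b$, multiply by $\varepsilon$ and let $\varepsilon\downarrow0$. Theorem 1 gives $\widetilde M=M$. ∎

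## F The determinant and the sinh-Gordon equation

Here $p=2$, $w$ is fixed, $q>2\sqrt w$, and $\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. We use three standard properties of the parabolic cylinder function $D_\nu$ (Whittaker & Watson, 1927, Chapter 16). The first is $D_\nu(z)\sim z^\nu e^{-z^2/4}$ as $z\to\infty$ in $|\arg z|\le\pi/2$. The other two are
$$D_\nu'=-\tfrac z2D_\nu+\nu D_{\nu-1},\qquad D_{\nu-1}'=\tfrac z2D_{\nu-1}-D_\nu, \tag{11}$$
$$D_\nu(z)=\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\Big(e^{i\pi\nu/2}D_{-\nu-1}(iz)+e^{-i\pi\nu/2}D_{-\nu-1}(-iz)\Big). \tag{12}$$

**Step 1: the excursion transform.** Let $s>0$ and write $\hat f=\hat f(s;q)$. In (9), let $t$ be the smallest coordinate. Either $j=1$, or $t$ has even index and splits the sequence into two admissible sequences raised by $t$. Raising a sequence by $t$ adds $t$ to its length and $2t\cdot\text{length}+t^2$ to its marginal. Therefore
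$$\hat f(s;q)=\sqrt w\int_0^\infty e^{-qt-st^2}\big(1+\hat f(s;q+2st)^2\big)\,dt .$$
Substituting $q'=q+2st$ and differentiating gives
$$2s\,\partial_q\hat f=q\hat f-\sqrt w\,(1+\hat f^2). \tag{13}$$

For $s\neq0$ with $|\arg s|\le\pi$, put $\nu=w/(2s)$ with $\arg\nu=-\arg s$, and $z=q/\sqrt{2s}$. Define
$$W(s)=\nu^{-\nu/2}e^{\nu/2+\tau/(2s)}\begin{pmatrix}\sqrt\nu\,D_{\nu-1}(z)\\ D_\nu(z)\end{pmatrix}.$$
By (11),
$$4s\,\partial_qW=\begin{pmatrix}\gamma+q&-2\sqrt w\\2\sqrt w&\gamma-q\end{pmatrix}W .$$
For $s>0$ the ratio $W_1/W_2$ thus solves (13) and, like $\hat f$, tends to $0$ as $q\to\infty$. The difference $d$ of two such solutions satisfies $2s\,\partial_qd=(q-o(1))d$, so it vanishes. By analytic continuation, $W_1=\hat fW_2$ for $\operatorname{Re}s\ge0$. Also $W(s)\to(0,1)^\top$ as $s\to+\infty$.

**Step 2: $W$ is bounded on $|\arg s|\le\pi$.** We have $\tanh2\psi_0=2\sqrt w/q$ and $\partial_q\psi_0=-\sqrt w/\gamma^2$. The vector $U=e^{-\psi_0\sigma}W$ solves
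$$\partial_qU=\frac{\gamma}{2s}\begin{pmatrix}1&0\\0&0\end{pmatrix}U+\frac{\sqrt w}{\gamma^2}\,\sigma U .$$
Let $\varphi=\arg s$, and continue in $q$ along the ray $q+te^{i\varphi/2}$, $t\ge0$. On this ray $\arg\gamma$ lies between $0$ and $\varphi/2$, so $\operatorname{Re}(\gamma e^{i\varphi/2}/s)\ge0$. Also $|\gamma|^2\ge(q-2\sqrt w)^2+t^2$. Hence
$$\frac d{dt}|U|\ge-\frac{\sqrt w}{(q-2\sqrt w)^2+t^2}\,|U| .$$
For large $q$ we have $\tau=q^2/4-w/2-w\log(q/\sqrt w)+o(1)$. With the asymptotics of $D_\nu$, this gives $U\to(0,1)^\top$ along the ray. Integrating back to $t=0$ bounds $|W(s)|$ independently of $s$.

**Step 3: the jump.** For $x>0$, formula (12) with indices $\nu$ and $\nu-1$ gives
$$W(xe^{-i\pi})-W(xe^{i\pi})=i\,g\big(w/(2x)\big)\,e^{-\tau/x}\,\sigma W(x).$$
Extend $W$ to $\lambda>0$ by
$$\partial_\lambda W=\begin{pmatrix}s&-\kappa\\-\kappa&0\end{pmatrix}W,\qquad W(s,0)=W(s). \tag{14}$$
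If $W$ solves (14) with parameter $x$, then $e^{-\lambda x}\sigma W$ solves it with parameter $-x$. Therefore
$$W(xe^{-i\pi},\lambda)-W(xe^{i\pi},\lambda)=2\pi i\,\varpi(x)\,\sigma W(x,\lambda). \tag{15}$$

For $\operatorname{Re}s\le0$, Gronwall's inequality gives $|W(s,\lambda)|\le e^{\psi_0}|W(s)|$. For $\operatorname{Re}s\ge0$, Lemma 2 and Step 1 give
$$W(s,\lambda)=W_2(s)\exp\Big(-\int_0^\lambda\kappa(\mu)\Phi(s,\mu)\,d\mu\Big)\begin{pmatrix}\Phi(s,\lambda)\\1\end{pmatrix},$$
where $|\Phi|\le1$ and $\Phi\to0$ as $s\to+\infty$. So $W(\cdot,\lambda)$ is bounded and holomorphic on the slit plane, and it tends to $(0,1)^\top$ as $s\to+\infty$.

**Step 4: the determinant.** Fix $\lambda>0$. Integrate $W(\zeta,\lambda)/((\zeta-s)(\zeta-s_0))$ around the slit, use (15), and let $s_0\to+\infty$. This gives
$$W(s,\lambda)=\begin{pmatrix}0\\1\end{pmatrix}+\int_0^\infty\frac{\varpi(x)\,\sigma W(x,\lambda)}{x+s}\,dx\qquad(s>0). \tag{16}$$
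Identify $\mathcal K$ with the operator $h\mapsto\int h(x)\varpi(x)(x+\cdot)^{-1}dx$ on $L^2(\varpi\,dx)$. It has norm at most $1/2$, so
$$h_\pm:=W_2\pm W_1=(I\mp\mathcal K)^{-1}1 .$$
As $s\to\infty$, the quantity $sW_1$ increases to $\langle1,W_2\rangle$. Integrate the first row of (14) over a range of $\lambda$ and pass to this limit. We get, almost everywhere,
$$\kappa=\tfrac12\langle1,h_++h_-\rangle=\sum_{j\text{ odd}}\langle1,\mathcal K^{j-1}1\rangle. \tag{17}$$

Now $\operatorname{tr}\mathcal K^j=\int\prod_i\varpi(x_i)(x_i+x_{i+1})^{-1}dx_i$, with cyclic indices. Applying $-\partial_\lambda$ inserts the factor $\sum_ix_i=\frac12\sum_i(x_i+x_{i+1})$. Hence $-\partial_\lambda\operatorname{tr}\mathcal K^j=\frac j2\langle1,\mathcal K^{j-1}1\rangle$, and
$$\psi=\int_\lambda^\infty\kappa=2\sum_{j\text{ odd}}\frac{\operatorname{tr}\mathcal K^j}j .$$
This is (5).

**Step 5: the equation.** By (16), $h_\pm(0)=1\pm m_\pm$ with $m_\pm=\int\varpi h_\pm\,dx/x$, and $m_\pm\to0$ as $\lambda\to\infty$. Letting $s\to0$ in (14) gives $\partial_\lambda h_\pm(0)=\mp\kappa\, h_\pm(0)$. Thus $h_\pm(0)=e^{\pm\psi}$.

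The identity $\frac1{xy}=\big(\frac1x+\frac1y\big)\frac1{x+y}$ gives
$$m_\pm^2=2\int\varpi h_\pm\,\mathcal Kh_\pm\,\frac{dx}x=\pm2\int\varpi h_\pm(h_\pm-1)\frac{dx}x .$$
Equivalently, $\int\varpi h_\pm^2\,dx/x=\pm\frac12(e^{\pm2\psi}-1)$. Finally, differentiate the geometrically convergent series for $\langle1,h_\pm\rangle$ in (17), using $\partial_\tau\varpi=-\varpi/x$:
$$\partial_\tau\kappa=-\frac12\int\varpi\,(h_+^2+h_-^2)\frac{dx}x=-\frac12\sinh2\psi .$$
Since $\kappa=-\partial_\lambda\psi$, this is (6). ∎

## G The mean cost at full mass

### G.1 From the Poisson line to the finite circle

Put $\mathcal E_p=\int_0^\infty(a-M)\,d\lambda$ and $r=a/b$. Applying $w\partial_w$ to (4) at $w=\xi\eta$ shows that $\mathbb EJ_\lambda$ has generating function $M/(q-\xi-\eta)$. Subtract this from its value at $\lambda=\infty$ and integrate over $\lambda$. All coefficients are nonnegative, and costs scale as $L^p$. With $q=1$ and $n\le m$, the mean cost on the circle of length one therefore satisfies
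$$\frac{\Gamma(N+p)}{n!\,m!}\,\mathbb EC_n=[\xi^n\eta^m]\,\frac{\mathcal E_p}{1-\xi-\eta}.$$

For $q=1$, the function $1/b$ is the Catalan series in $w$, and $r=w/b^2$. The standard identity $\sum_n\binom{2n+d}nw^n=b^{-d}/\gamma$, used with $d=m-n$ and $d=m-n+2j$, gives
$$[\xi^n\eta^m]\,\frac{r^j}{1-\xi-\eta}=\binom N{n-j}.$$
So if $\mathcal E_p=\sum_je_jr^j$ at $q=1$, then
$$\mathbb EC_n=\frac{N!}{\Gamma(N+p)}\sum_{j=1}^ne_jR_j. \tag{18}$$

### G.2 The case $p=2$

By (6), $\partial_\lambda(\psi_\tau^2)=\partial_\tau\sinh^2\psi$. Integrate over $\lambda>0$ and over $(\tau,\infty)$. The trace series shows that the integrand has one sign and that the boundary terms at infinity vanish. At $\lambda=0$ we have $\psi_\tau=-2\sqrt w/\gamma^3$. Hence
$$\mathcal E_2=\gamma\int_0^\infty\sinh^2\psi\,d\lambda=2w\gamma\int_q^\infty\frac{dq'}{(q'^2-4w)^{5/2}}=\frac{a(3b-a)}{6b(b-a)^2}.$$
For $q=1$ this equals $\frac16\big(4r/(1-r)^2-r\big)$, and (18) gives (7). For $m=n$, use $\sum_jj\binom{2n}{n-j}=\frac n2\binom{2n}n$.

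### G.3 The case $p=1$

By Appendix D and (1), $\mathcal E_1/\gamma$ is the mean cost of the cheapest maximum matching of a level path. If the path has $2j$ edges, this cost is $\sum_{i\le j}T_{2i}+\min_{0\le i\le j}S_{2i}$. Here $\mathbb P(j\ge i)=r^i$ and $\mathbb ET_i=1/\gamma$.

For a symmetric random walk $Y_i$ started at $0$, the formula of Kac (1954) reads $\mathbb E\min_{i\le j}Y_i=-\sum_{i=1}^j\mathbb E|Y_i|/(2i)$. Combining it with $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ gives
$$\mathcal E_1=\frac r{1-r}-\frac\gamma\pi\int_0^\infty\log\frac{1-|\hat f(i\omega)|^2}{1-r}\,\frac{d\omega}{\omega^2}.$$

Splitting (9) at its smallest coordinate gives $\hat f+1/\hat f=(q+s)/\sqrt w$. Put $x=|\hat f(i\omega)|^2$, which decreases from $r$ to $0$, and $Q=\sqrt{x(r-x)(1-rx)}$. Taking real and imaginary parts gives $\omega=b(1-x)Q/(x(1+x))$. Write $\langle h\rangle=\frac1\pi\int_0^rh\,dx/Q$. Integration by parts yields
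$$\mathcal E_1=\frac r{1-r}-(1-r)\Big\langle\frac{x(1+x)}{(1-x)^2}\Big\rangle .$$

Integrating the derivative of $Q/(1-x)$, and separately substituting $x/(1-x)^2$ as the variable, we obtain
$$\Big\langle\frac x{(1-x)^2}\Big\rangle=\frac{r\langle1-x\rangle}{2(1-r)^2},\qquad\Big\langle\frac{1+x}{1-x}\Big\rangle=\frac1{1-r}.$$
Since $\frac{x(1+x)}{(1-x)^2}=\frac{2x}{(1-x)^2}-\frac12\cdot\frac{1+x}{1-x}+\frac12$, it follows that
$$\mathcal E_1=\frac12+\frac r{1-r}+\frac{1+r}2\langle1\rangle-\frac{\langle1-rx\rangle}{1-r}.$$

The substitution $x=r\sin^2t$ identifies the two brackets as complete elliptic integrals:
$$\langle1\rangle=\sum_i\beta_ir^{2i},\qquad\langle1-rx\rangle=\sum_i\frac{\beta_i}{1-2i}\,r^{2i}.$$
By induction, $\sum_{l\le i}\beta_l/(1-2l)=(2i+1)\beta_i$. So $e_0=0$, and $e_j=1-(2i+\frac12)\beta_i$ for $j\ge1$ and $i=\lfloor j/2\rfloor$. Now (18) gives (8). ∎

## H The Painlevé limit

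**(a)** As $a,b\to1$ we have $\tau\sim\gamma^3/12$. Hence $2\sqrt{\lambda\tau}\to t$ and $\tau/\lambda\to0$. Rescale every variable in $\operatorname{tr}\mathcal K^j$ by $\sqrt{\tau/\lambda}$. Since $g\le1$ and $g(\infty)=1$, dominated convergence gives the corresponding trace for $\Psi(t)$. The bound $\operatorname{tr}\mathcal K^j\le2^{1-j}\operatorname{tr}\mathcal K$ lets us sum over $j$. So $\psi\to\Psi(t)$, and (3) applies.

**(b)** Take $w=1$, $q=2+\varepsilon/\Lambda$, price $\lambda\Lambda^{3/2}$, and $\zeta=e^{-\alpha/\sqrt\Lambda}$. Both sides of (4) converge for $0\le\xi=\eta\le1$. Subtract (4) at $\xi=\eta=\zeta$ from (4) at $\xi=\eta=1$. The integral in the statement equals
$$\log\Big(1+\frac{(1-\zeta)^2+(1-M)(1-\zeta^2)}{q-2}\Big).$$
Here $2(1-M)=\gamma\cosh2\psi-(q-2)$ and $\gamma\sim2\sqrt{\varepsilon/\Lambda}$. By the proof of (a), $\psi\to\Psi(t)$ with $3t^2=8\lambda\varepsilon^{3/2}$. The limit follows.

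**(c)** Let $\delta(\lambda)=1-M(1,1;\lambda)$. Fix $t>0$, and compare with the intensities $(1,1+\gamma)$, where $\gamma=(3t^2/\lambda)^{1/3}$. The Lipschitz bound gives $|\delta-\gamma\sinh^2\psi|\le\gamma$. By (a), every limit point of $(\lambda/3)^{1/3}\delta(\lambda)$ as $\lambda\to\infty$ lies within $t^{2/3}$ of $t^{2/3}\sinh^2\Psi(t)$. Letting $t\to0$ and using the asymptotics of $\Psi$, we get
$$\delta(\lambda)\sim c_*\lambda^{-1/3},\qquad c_*=3^{1/3}\,\frac{\Gamma(2/3)^2}{\Gamma(1/3)^2}.$$
Therefore
$$\mathcal C(\rho)=\int_0^\infty\big(\delta(\lambda)-(1-\rho)\big)_+\,d\lambda\sim\frac{c_*^3}{2(1-\rho)^2}.\qquad∎$$
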